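# The survivable k-node-connected network design problem: Optimal cost and nearly full connectivity when k is at least logarithmic

Claude

*Autonomous unpublished manuscript*

**Keywords:** k-node-connected graph; Bicriteria approximation; Uncrossing; Matching; Local search

## Abstract

We study the minimum cost $k$-node-connected spanning subgraph problem, with arbitrary nonnegative costs, when $k$ is large. For every fixed $\varepsilon>0$ we give a randomized polynomial time algorithm for $n$-node graphs with $k\ge K_\varepsilon\log n$. It finds a spanning subgraph of node connectivity at least $(1-\varepsilon)k$ that costs no more than an optimal $k$-node-connected one. We also show that, for any fixed $\alpha<1/2$, it is NP-hard to reach connectivity $k-k^\alpha$ at this cost. The constant additive loss known for edge connectivity therefore does not extend to node connectivity unless P = NP.

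## 1. Introduction

A network that must keep working after several of its sites fail needs many node-disjoint routes between any two sites. Finding the cheapest such network is hard, and one may ask what is gained by accepting slightly fewer routes. We study this question when the required number of routes is large.

A graph is *$k$-node-connected* if it has more than $k$ nodes and stays connected after the removal of fewer than $k$ nodes. Let $G=(V,E)$ be a simple $k$-node-connected graph with $n$ nodes and nonnegative edge costs $c$. The *$k$-node-connected subgraph problem* (kNCSP) asks for a $k$-node-connected spanning subgraph of minimum cost, denoted by OPT. Its edge version is the kECSP.

The polyhedral study of the kNCSP goes back to Grötschel and Monma (1990). Mahjoub, Diarrassouba, Mahjoub, and Taktak (2017) develop a Branch-and-Cut algorithm for it. They observe that their instances get easier as $k$ grows, as Bendali et al. (2010) had observed for the kECSP. For the kECSP there is now a worst-case theorem in this direction. Hershkowitz, Klein, and Zenklusen (2024) find a $(k-10)$-edge-connected subgraph that costs no more than the best $k$-edge-connected one. Kumar and Swamy (2025) reduce the loss to 2 for even $k$ and to 3 for odd $k$.

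For the kNCSP, Cheriyan and Thurimella (2000) obtain approximation ratio $1+1/k$ with unit costs. With general costs the problem is APX-hard (Kortsarz, Krauthgamer, & Lee, 2004). Cheriyan and Végh (2014) and Nutov (2022) obtain ratios $6$ and $4+\varepsilon$ when $n$ is much larger than $k$, and Belgi and Nutov (2026) obtain ratio 23 for all $n$ and $k$. For $k\gg\log n$, independent rounding of the linear relaxation keeps a constant fraction of the connectivity at no extra cost (*Preserving node connectivity*, 2026). We know of no published algorithm for general costs whose cost and connectivity guarantees both approach the optimum as $k$ grows.

In this article we prove the following two results.

**Theorem 1.** *For every $\varepsilon>0$ there are a constant $K_\varepsilon$ and a randomized polynomial time algorithm with the following property. Given an instance of the kNCSP with $k\ge K_\varepsilon\log n$, it returns, with probability at least $1-1/n$, a spanning subgraph of cost at most* OPT *and node connectivity at least $(1-\varepsilon)k$.*

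**Theorem 2.** *Fix $\alpha<1/2$. Given an instance of the kNCSP with $n\le k^2$ and a budget $b$, it is NP-hard to distinguish the case $\mathrm{OPT}\le b$ from the case where every spanning subgraph of cost at most $b$ has node connectivity less than $k-k^\alpha$.*

The constant $K_\varepsilon$ and the exponent of the running time are very large. The cost is compared with the integer optimum, not with the linear relaxation.

The algorithm is a local search that changes a constant number of edges at a time. Node connectivity requires a large matching across every cut. When the cuts do not cross, we show that a single system of short alternating trails leads from the current solution towards an optimal one in all of them at once. The main difficulty is to transfer this to crossing cuts, since uncrossing only detects the effect of many simultaneous moves. We replace the matching number by a smoothed version, for which the joint gain of a sparse random set of moves is essentially at most the sum of their individual gains.

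Several tools come from earlier work.

- Uncrossing of pairs of sets is due to Frank and Jordán (1995), and Lemma 4 adapts an argument of Mader (1972).
- Alternating paths are cut into short pieces by Arora, Frieze, and Kaplan (2002) and by Chekuri, Vondrák, and Zenklusen (2011).
- The smoothing was suggested by the random field argument of Aizenman and Wehr (1990).
- Section 5 draws on random contraction (Karger & Stein, 1996), node sampling (Chuzhoy & Khanna, 2012; Censor-Hillel et al., 2017) and the containers of Kleitman and Winston (1982).
- The potential function follows Young (1995).

Section 2 formulates the problem in terms of matchings and defines the smoothing. Section 3 studies cross-free families, and Section 4 compares single moves with random sets of moves. Section 5 reduces the constraints to a polynomial family. Theorems 1 and 2 are proved in Sections 6 and 7, and Section 8 concludes.

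We end this section with some notation. For a vector $y$ and a set $F$ we write $y(F)=\sum_{e\in F}y(e)$. The set of edges with exactly one end in $W$ is $\delta(W)$. The *load* of a node $v$ is $y(\delta(v))$, and $y(v,W)$ is the part of it on edges to $W$. We fix a sufficiently small rational $\varepsilon>0$ and prove Theorem 1 with connectivity $(1-O(\varepsilon))k$, which is enough. The notation $O(\cdot)$ hides absolute factors only, whereas a *constant* may depend on $\varepsilon$. We assume $k\ge K_\varepsilon\log n$, with $K_\varepsilon$ chosen after all other constants.

## 2. Formulation

### 2.1. Pairs

A *pair* $S=(A,B)$ consists of two disjoint, possibly empty, node sets. Let $Z(S)=V\setminus(A\cup B)$. For $F\subseteq E$, let $F[S]$ be the set of edges of $F$ between $A$ and $B$, and write $x(S)=x(E[S])$. The linear relaxation given by the cut and node-cut inequalities is

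$$\min\{cx:\ 0\le x\le 1,\ \ x(S)\ge k-|Z(S)|\text{ for all pairs with }A,B\ne\emptyset\}.\tag{1}$$

It can be solved in polynomial time. We fix an optimal solution $x$. Then $cx\le\mathrm{OPT}$, and every node has load at least $k$.

Let $\nu_F(S)$ be the size of a maximum matching in $F[S]$, and let $\rho_F(S)=|Z(S)|+\nu_F(S)$. A pair is *proper* if both $|V\setminus A|$ and $|V\setminus B|$ are at least $(1-2\varepsilon)k$.

**Lemma 1.** *If $(V,F)$ is $k$-node-connected, then $\rho_F(S)\ge(1-2\varepsilon)k$ for every proper pair $S$.*

**Proof.** By König's theorem, $F[S]$ has a node cover $C$ of size $\nu_F(S)$. If $C$ contains $A$ or $B$, the bound follows from properness. Otherwise the removal of $Z(S)\cup C$ disconnects $(V,F)$. □

The *corners* of $S=(A,B)$ and $S'=(A',B')$ are

$$S\wedge S'=(A\cap A',B\cup B'),\qquad S\vee S'=(A\cup A',B\cap B').$$

A function $f$ of pairs is *submodular* if $f(S\wedge S')+f(S\vee S')\le f(S)+f(S')$. This holds with equality for $|Z(S)|$. It holds for $x(S)$ and $|F[S]|$, as one checks edge by edge. If $\lambda$ is a probability distribution on pairs, $f(\lambda)$ denotes the mean of $f$.

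### 2.2. Smoothed matching numbers

Put $s_1=\varepsilon/2$ and $s_0=s_1e^{-1/\varepsilon^2}$. Let $\xi(v)$, $v\in V$, be independent random variables with

$$\Pr[\xi(v)=j]=(1-s_0)s_0^{\,j-1},\qquad j=1,2,\dots$$

Their mean is $m=1/(1-s_0)$. Given a pair $(A,B)$ and a *tilt* $s\in[-1/2,1/2]$, define node weights $w=(1+s)\xi$ on $A$ and $w=(1-s)\xi$ on $B$.

Let $J$ be a set of edges between $A$ and $B$. A set $C\subseteq A\cup B$ *misses* an edge if it contains neither end. Define

$$\operatorname{val}_J(C)=w(C)+2\,|\{e\in J: C\text{ misses }e\}|,\qquad \omega_s(J)=\min_C\operatorname{val}_J(C).$$

A *flow* is a vector $y\in[0,2]^J$ whose loads are at most $w$. By the max-flow min-cut theorem, $\omega_s(J)$ is the maximum of $y(J)$ over all flows.

Extend a flow $y$ by zero outside $J$. For any edge set $J'$ between $A$ and $B$ and any $C$,

$$\operatorname{val}_{J'}(C)-y(J)=\sum_{v\in C}\big(w(v)-y(\delta(v))\big)+\sum_e\Big(y(e)(|e\cap C|-1)+2\cdot\mathbf 1[e\in J',\,e\cap C=\emptyset]\Big).\tag{2}$$

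All terms are nonnegative, except that the term of an edge $e\in J\setminus J'$ is only at least $-y(e)$. If $J'=J$ and both $C$ and $y$ are optimal, all terms vanish.

Now let $s$ have a uniformly random sign, with $\ln|s|$ uniform on $[\ln s_0,\ln s_1]$. Define

$$h_F(S)=m|Z(S)|+\mathbb E\,\omega_s(F[S]).$$

Define $h'_F$ in the same way with $s$ uniform on $\{-s_1,s_1\}$. The algorithm works with

$$g_F=h_F+\varepsilon h'_F .$$

A *move* is an edge set $M$; applying it replaces $F$ by $F\triangle M$. For a quantity $f$ depending on $F$, let $\partial_Mf$ be the resulting change. We write $\partial_e$ for $\partial_{\{e\}}$.

**Lemma 2.** *The following hold for $f\in\{h,h'\}$.*

1. *$f_F$ is submodular, and $f_F(A,B)=f_F(B,A)$.*
2. *$f_F(A',B')\le f_F(A,B)+m(|A\setminus A'|+|B\setminus B'|)$.*
3. *$(1-\varepsilon)\rho_F\le f_F\le m\rho_F$.*
4. *Adding an edge to $F$ increases $f_F(S)$ by an amount in $[0,2]$. For pairwise disjoint moves $M$, we have $\sum_M\max\{0,-\partial_Mf(S)\}\le f_F(S)$.*

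**Proof.** For 1, fix $s$ and $\xi$, and delete optimal sets from $S$ and $S'$. The corners of the two remaining pairs arise from $S\wedge S'$ and $S\vee S'$ by deleting sets of the same total weight. They are crossed by no more edges in total. This gives submodularity, and symmetry follows from the random sign of $s$.

For 2, moving a node into $Z(S)$ increases $f_F$ by at most $m$. Moving a node out of $Z(S)$ does not increase $f_F$, since its weight has mean $m$.

For 3, put flow $1-|s|$ on a maximum matching for the lower bound, and take a minimum node cover for the upper bound.

The first part of 4 is clear. For the second, a move $M$ decreases $\omega_s$ by at most $y(M)$, where $y$ is a maximum flow. □

## 3. Structural properties

A family of pairs is *cross-free* if the following holds after we add $(B,A)$ for every member $(A,B)$. Any two members with $A\cap A'\neq\emptyset\ne B\cap B'$ are *comparable*, that is, $A\subseteq A'$ and $B\supseteq B'$, or conversely. A distribution is cross-free if its support is.

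**Lemma 3.** *For every distribution $\lambda$ on proper pairs there is a cross-free distribution $\lambda'$ on proper pairs such that $x(\lambda')\le x(\lambda)$ and*

$$f_F(\lambda')\le f_F(\lambda)+\frac{2\,(x(\lambda)-x(\lambda'))}{\varepsilon k}\qquad\text{for all }F\subseteq E,\ f\in\{h,h'\}.$$

**Proof.** The distributions on proper pairs that satisfy these inequalities form a nonempty compact set. Choose $\lambda'$ in it with $x(\lambda')$ minimum and, subject to this, with the mean of $(|A|-|B|)^2$ maximum.

Let $(A,B)$ be in the support. If $v\in A$ had $x(v,B)>\varepsilon k$, moving $v$ into $Z(S)$ would give a better choice, by Lemma 2(2). So $x(v,B)\le\varepsilon k$ for all $v\in A$, and symmetrically for $B$.

Suppose that two pairs of the support, possibly with their sides exchanged, are incomparable and satisfy $A\cap A'\ne\emptyset\ne B\cap B'$. A node $v\in A\cap A'$ has $x(v,B\cup B')\le2\varepsilon k$. Hence $|V\setminus(B\cup B')|\ge(1-2\varepsilon)k$, and likewise for $A\cup A'$. Thus both corners are proper.

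Shift a little probability from the two pairs to their corners. By submodularity this preserves the inequalities and does not increase $x(\lambda')$. It strictly increases the mean of $(|A|-|B|)^2$, a contradiction. □

Call an edge set *sparse* if every node set $U$ spans at most $2|U|/\varepsilon$ of its edges.

**Lemma 4.** *Let $\mathcal L$ be a cross-free family of pairs with $|Z(S)|\le(1-\varepsilon)k$. Let $F^\circ\subseteq F$ be minimal such that $\nu_{F^\circ}=\nu_F$ on $\mathcal L$. Then $F^\circ$ is sparse, and $F^\circ[S]$ is a disjoint union of stars for every $S\in\mathcal L$.*

**Proof.** Assume that $\mathcal L$ is closed under exchanging sides. By minimality, every edge $vu\in F^\circ$ has a *witness* $T=(A,B)\in\mathcal L$, with $v\in A$ and $u\in B$, whose matching number drops when $vu$ is deleted. We call $B$ the *far side* of $vu$ at $v$.

We claim that distinct edges $e,e'$ at $v$ have disjoint far sides. Otherwise their witnesses $T,T'$ are comparable, say $T=T\wedge T'$. Delete from $T$ a node cover of $F^\circ[T]-e$ of size $\nu_F(T)-1$. The remaining pair $P$ is crossed by $e$ alone. Define $P'$ similarly from $T'$ and $e'$.

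Both $e$ and $e'$ cross $P\wedge P'$. By submodularity, no other edge of $F^\circ$ crosses it, and none crosses $P\vee P'$. After deleting $v$ from $P\wedge P'$, the two corners give node covers of $F^\circ[T]$ and $F^\circ[T']$ of total size $\nu_F(T)+\nu_F(T')-1$. This is impossible, and the claim follows.

Suppose that $F^\circ[S]$ contains three distinct edges $ab$, $ab'$ and $a'b$. The witness of $ab$ is comparable with $S$. So its far side at $a$ contains $b'$, or its far side at $b$ contains $a'$. Both contradict the claim. Hence $F^\circ[S]$ is a disjoint union of stars.

Finally, orient each edge towards the larger side of its witness, which has at least $\varepsilon n/2$ nodes. By the claim, all outdegrees are at most $2/\varepsilon$. □

Put $L=4\lceil1/\varepsilon\rceil$. From now on $F^*$ denotes an edge set such that

$$\rho_{F^*}(S)\ge(1-3\varepsilon)k\quad\text{for all proper pairs }S.\tag{3}$$

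**Lemma 5.** *Let $\lambda$ be a cross-free distribution on proper pairs and let $F\subseteq E$. There are a set of red edges in $F$, a sparse set of blue edges in $F^*$, and a partition of the coloured edges into pieces of size at most $L$, where an edge of both colours counts as two copies, with the following property.*

*For each $S$ in the support there are a maximum matching $R_S$ of $F[S]$ and a blue matching $N_S\subseteq F^*[S]$ such that*

1. *if an edge of $R_S$ meets an edge of $N_S$, then it is red and the two lie in the same piece;*
2. *the mean of $|Z(S)|+|N_S|$ is at least $(1-4\varepsilon)k$.*

**Proof.** If $|Z(S)|>(1-\varepsilon)k$, take $N_S=\emptyset$ and any maximum matching $R_S$. Let $\mathcal L$ consist of the other pairs of the support, in both orders. Apply Lemma 4 to $F$ and to $F^*$ to obtain the red and the blue edges.

For a node $v$, the sets $B$ with $(A,B)\in\mathcal L$ and $v\in A$ form a laminar family. Process them in order of increasing size. If $v$ has edges of both colours to $B$ and none of these is coupled at $v$ yet, couple a red one with a blue one. In the end, whenever $v$ has edges of both colours to $B$, two of them form a couple, and we let $(v,B)$ *designate* such a couple. If only one colour occurs, $(v,B)$ designates any one edge from $v$ to $B$.

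For $S=(A,B)\in\mathcal L$, let $R_S$ (resp. $N_S$) consist of the red (resp. blue) edges $ab$ designated by both $(a,B)$ and $(b,A)$. This selects exactly one edge from every star, so both matchings are maximum. If an edge of $R_S$ meets an edge of $N_S$, the two are coupled. Truncate $N_S$ to at most $k$ edges.

Every copy is coupled at most once at each end. So the couples arrange the copies into alternating paths and cycles. Number the blue copies consecutively along each of these, and remove those in a random residue class modulo $\lceil1/\varepsilon\rceil$. The removed copies form singleton pieces, and the remaining segments form pieces of size at most $L$.

Delete the removed copies from every $N_S$. For some residue, the mean of $|N_S|$ drops by at most $\varepsilon k$. The lemma then follows from (3). □

## 4. Single moves and random sets of moves

Let $\mathcal M$ be a family of disjoint moves. We denote by $F_\theta$ the random edge set obtained from $F$ by applying each move independently with probability $\theta$. In this section we bound $\mathbb E\,h_{F_\theta}$ from below on cross-free distributions, and from above on arbitrary ones.

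### 4.1. A lower bound

We first show that the smoothing keeps some maximum flow close to any given maximum matching.

**Lemma 6.** *Let $R$ be a maximum matching of $J\subseteq E[(A,B)]$, and draw $s$ and $\xi$ as in the definition of $h$. A maximum flow $y$ can be chosen so that $\mathbb E\,y(J\setminus R)=O(\varepsilon)|R|$.*

**Proof.** By symmetry assume $s>0$. Put $r=s/\varepsilon$, which lies in $[r_0,1/2]$ with $r_0=s_0/\varepsilon$. Let $C$ and $z$ be an optimal set and a maximum flow at tilt $r$. Let $u$ be the number of edges missed by $C$, and put $\mu=\xi(C)+2u-|R|$.

Write $\omega_r=\omega_r(J)$. For almost all $r$ we have $\mu=\omega_r-r\,\frac{d\omega_r}{dr}-|R|$. Hence

$$\int_{r_0}^{1/2}\frac{\mu}{r^2}\,dr=\frac{\omega_{r_0}-|R|}{r_0}-2(\omega_{1/2}-|R|).$$

We have $\mathbb E\,\omega_{r_0}\le(1+r_0)m|R|\le(1+3r_0)|R|$ and $\omega_{1/2}\ge|R|/2$. So the integral has mean at most $4|R|$. The density of $r$ is $\varepsilon^2/r$, and therefore

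$$\mathbb E[\mu/s]\le4\varepsilon|R|.\tag{4}$$

Let $A_1=A\cap C$, $A_2=A\setminus C$, $B_1=B\setminus C$ and $B_2=B\cap C$. By (2), $z$ saturates $A_1$, vanishes between $A_1$ and $B_2$, and equals 2 on the edges between $A_2$ and $B_1$.

Let $R_0$ consist of the edges of $R$ that have exactly one end in $C$, this end having $\xi=1$. Each other edge of $R$ accounts for at least 2 in $\xi(C)+2u$. So $|R\setminus R_0|\le\mu$, and

$$\xi(C\setminus V(R_0))+2u\le2\mu.\tag{5}$$

From now on, weights are taken at tilt $s$. Take a maximum flow on the edges not meeting $A_1$, and use $\frac{1+s}{1+r}z$ on the edges meeting $A_1$. The result $y^*$ is a flow, since its loads on $B_1$ are at most those of $z$. It is maximum, since it saturates $A_1$.

Call $y\in[0,2]^J$ *admissible* if it agrees with $y^*$ between $A_1$ and $B_2$ and between $A_2$ and $B_1$, and if its loads are

- at least $w$ on $A_1$,
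- at most $w$ on $A_2\cup B_1$,
- equal to those of $y^*$ on $B_2$.

The vector $y^*$ is admissible. Any admissible vector can be decreased on the edges at $A_1$ to give a maximum flow.

Define a reference vector $\hat y$ as $(1-2\varepsilon)\chi^{R_0}+2\varepsilon z$ between $A_1$ and $B_1$, as $(1-s)\chi^{R_0}$ between $A_2$ and $B_2$, and as $y^*$ elsewhere. Here $\chi^{R_0}$ is the incidence vector of $R_0$. Call a node of $A$ *exceptional* if it is in $A_1\setminus V(R_0)$ or on a missed edge. We check the load conditions for $\hat y$.

- A nonexceptional node of $A$ has load at most 2 and satisfies its condition with margin at least $s$.
- By (5), the exceptional nodes have total load and total violation $O(\mu)$.
- On $B_1$ the total violation is at most $2u$.
- On $B_2$ the loads of $\hat y$ fall short of $w$ by at most $2\mu$ in total. Those of $y^*$ fall short by at most $2\mu+2u$, because $y^*$ is maximum on the edges not meeting $A_1$.

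Thus the total violation of $\hat y$ is $O(\mu)$.

Let $y$ be an admissible vector nearest to $\hat y$ in the $\ell_1$ norm. Decompose $y-\hat y$ conformally into weighted alternating paths and cycles. By minimality there are no cycles. Also, every path has an end at which $\hat y$ violates the load condition and $y$ meets it with equality. So the paths have total weight $O(\mu)$.

On each path, at most one internal node of $A$ has load different from $w$. Otherwise we could cancel a little of the subpath between two such nodes. A nonexceptional node of $A$ with load $w$ has changed its load by at least $s$, so there are $O(\mu/s)$ of them. Finally, the weight of the paths passing through a node is at most its load in $\hat y$.

Charging each increased edge of a path to its end in $A$, we get $\sum_e\max\{0,y(e)-\hat y(e)\}=O(\mu/s)$. Therefore $y(J\setminus R)\le2\varepsilon\omega_r+O(\mu/s)$, and (4) gives the lemma. □

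**Lemma 7.** *Let $\lambda$ be a cross-free distribution on proper pairs with $h_F(\lambda)\le2k$. There are a sparse set $F^+\subseteq F^*\setminus F$ and a partition $\mathcal M$ of $(F\setminus F^*)\cup F^+$ into moves of size at most $L$ such that, for all $\theta\in[0,1]$,*

$$\mathbb E\,h_{F_\theta}(\lambda)\ge(1-\theta)h_F(\lambda)+\theta(1-O(\varepsilon))k.$$

**Proof.** Apply Lemma 5, and let $F^+$ be the set of blue edges outside $F$. Each piece gives the move, possibly empty, formed by its edges in $F\triangle F^*$. Each remaining edge of $F\setminus F^*$ is a move by itself.

Fix $S$, and take the flow $y$ of Lemma 6 for $R_S$. Let $N'$ be the set of edges of $N_S$ whose pieces are applied. Then $N'\subseteq F_\theta$.

Set $y$ to zero on the deleted edges and on the red edges of applied pieces. Each edge of $F$ is affected with probability at most $\theta$. Also set $y$ to zero on the edges outside $R_S$ that meet $N'$. Each of these is affected with probability at most $2\theta$.

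By Lemma 5(1), the ends of $N'$ now have load zero, and we put flow $1-|s|$ on $N'$. Hence

$$\mathbb E\,h_{F_\theta}(S)\ge(1-\theta)h_F(S)+\theta\big(|Z(S)|+(1-\varepsilon)|N_S|-O(\varepsilon)\nu_F(S)\big).$$

Average over $\lambda$, and use Lemmas 5(2) and 2(3). □

### 4.2. An upper bound

**Lemma 8.** *There is a constant $\theta_0\in(0,1)$ with the following property. Let $F^+$ be sparse and disjoint from $F$, and let $\mathcal M$ be a family of disjoint moves of size at most $L$ contained in $F\cup F^+$. Let $\lambda$ be any distribution on pairs such that*

$$g_F(\lambda)\le k,\qquad\sum_{e\in F^+}\partial_eg(\lambda)\le3k/\varepsilon.$$

*Then, for some $\theta\in[\theta_0,1]$,*

$$\mathbb E\,h_{F_\theta}(\lambda)\le h_F(\lambda)+\theta\Big(\sum_{M\in\mathcal M}\partial_Mh(\lambda)+\varepsilon k\Big).$$

**Proof.** Draw $S=(A,B)$ from $\lambda$, and draw $s$ and $\xi$ as in the definition of $h$. Put $J=F[S]$ and $J^+=F^+[S]$, and restrict the moves to $J\cup J^+$. Write $\omega=\omega_s(J)$. Then $\mathbb E\,\omega\le k$, and $\omega_t(J)\le3\omega$ for every tilt $t$.

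For each $t$, fix an optimal set $C(t)$ and a maximum flow $y_t$ that is a vertex of the flow polytope. The size of its support is at most the number of saturated nodes and edges, which is at most $5\omega_t(J)$. Put $C=C(s)$ and $y=y_s$.

A move is *idle at $t$* if it contains no edge of the support of $y_t$ and no edge of $J^+$ missed by $C(t)$. In that case $C(t)$ is also optimal for $J\triangle M$ at tilt $t$. For each move, let $C_M$ be optimal for $J\triangle M$ at tilt $s$, and put $D_M=C\triangle C_M$.

For an integer $\ell\ge0$, call $e\in J\cup J^+$ *$\ell$-weak* if some set $C'$ that misses $e$ has $\operatorname{val}_{J-e}(C')\le\omega+\ell$. An edge of $J^+$ missed by $C$ is $0$-weak.

**Claim 1.** *For each constant $\ell$, the expected number of $\ell$-weak edges is at most a constant times $k$. The same holds if $s$ is uniform on $\{-s_1,s_1\}$.*

**Proof.** Let $e$ be $\ell$-weak, and increase $\xi$ by $2(\ell+1)$ at both ends of $e$. Every set containing an end of $e$ now has value at least $\omega+\ell+1$, while the value of $C'$ is unchanged. So with the new weights, $\omega_s(J+e)-\omega_s(J-e)\ge1$.

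The shift of $\xi$ is injective and multiplies probabilities by $s_0^{4(\ell+1)}$. Hence, for fixed $S$,

$$\Pr[e\text{ is }\ell\text{-weak}]\le s_0^{-4(\ell+1)}\,\mathbb E[\omega_s(J+e)-\omega_s(J-e)].$$

Sum over $e$ and average over $S$. For $J$ use Lemma 2(4), and for $J^+$ use the hypothesis. This works for both tilt distributions because $g=h+\varepsilon h'$. □

Encode a set $C'$ by $U=(C'\cap A)\cup(B\setminus C')$. Up to a term independent of $U$, its value at tilt $t$ is $\varphi(U)+t\,\xi(U)$. Here $\varphi$ is a modular function plus a directed cut function, so it is submodular.

We use a standard fact (Topkis, 1978). Let $U_1$ and $U_2$ minimize submodular functions $\varphi_1$ and $\varphi_2$. Then $U_1\subseteq U_2$ if $\varphi_1-\varphi_2$ is strictly increasing, or if it is nondecreasing and the minimizers are unique. In particular, minimizers shrink as $t$ grows, and they are unique for all but finitely many $t$. Let $U(t)$ encode $C(t)$.

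**Claim 2.** *For fixed $S$, $\xi$ and $M$, we have $\int_{-s_1}^{s_1}\xi(D_M)\,ds\le8L$.*

**Proof.** Let $d(U)\le2L$ be the sum of the degrees in $M$ of the nodes of $U$. Let $U^\pm$ minimize $\varphi(U)\mp2d(U)+s\,\xi(U)$, with minimum values $V^\pm(s)$. For almost all $s$, the encodings of $C$ and $C_M$ both lie between $U^-$ and $U^+$. The function $V^--V^+$ takes values in $[0,8L]$, and its derivative is $-\xi(U^+\setminus U^-)$. □

Let $\operatorname{err}_M=\operatorname{val}_{J\triangle M}(C)-\operatorname{val}_{J\triangle M}(C_M)$. This number lies in $[0,2L]$.

**Claim 3.** *There is an integer constant $\Lambda$ such that $\mathbb E\sum_{M:\,\xi(D_M)>\Lambda}\operatorname{err}_M\le\varepsilon k/2$.*

**Proof.** Divide $[-s_1,s_1]$ by a grid into intervals of equal length $\zeta$. Given $S$ and $\xi$, call a move *listed* if it meets the support of $y_t$ for a grid point $t$, or contains an edge of $J^+$ missed by $C(t)$ for some $t\in[-s_1,s_1]$.

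Let $Y=U(-s_1)\setminus U(s_1)$. It is contained in $C(-s_1)\cup C(s_1)$, so $\xi(Y)\le12\omega$. By monotonicity, an edge missed at some $t$ is missed at $s_1$ or at $-s_1$, or has both ends in $Y$. By Claim 1 and sparsity, the expected number of listed moves is at most $Kk$, where $K$ depends on $\varepsilon$ and $\zeta$ only.

Being listed does not depend on $s$, and the density of $s$ is at most $1/s_0$. By Claim 2, the listed moves contribute at most $16L^2Kk/(s_0\Lambda)$ to the expectation.

An unlisted move is idle at the consecutive grid points $t<s<t'$. So $D_M\subseteq U(t)\setminus U(t')$. Since $C$ misses none of its edges in $J^+$, identity (2) gives

$$\operatorname{err}_M\le\sum_{e\in M}y(e)\,|e\cap D_M|.$$

The sum over all unlisted moves is therefore at most $2\xi(U(t)\setminus U(t'))$. Its mean is at most $24\zeta k/s_0$. Choose $\zeta$ small, and then $\Lambda$ large. □

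Whenever $\xi(D_M)>\Lambda$, redefine $C_M=C$ and $D_M=\emptyset$. Let $n_v$ be the number of moves with $v\in D_M$. A move that is idle at $s$ has $D_M=\emptyset$ almost surely. So Claim 1 and the bound on the support of $y$ give, for a constant $K_1$,

$$\mathbb E\sum_v\xi(v)n_v\le K_1k.\tag{6}$$

Now apply each move with probability $\theta$, obtaining $J_\theta$. Let $D$ be the union of the sets $D_M$ of the applied moves, and put $C'=C\triangle D$. We compare identity (2) for $(J_\theta,C')$, term by term, with the sum of the identities for $(J\triangle M,C_M)$ over the applied moves.

A nonzero node term of $C'$ also occurs for some applied move, and all node terms are nonnegative.

The *state* of an edge records whether it is present and which of its ends are in the chosen set. If the state of $e$ is unchanged, all its terms vanish. Suppose that its state in $(J_\theta,C')$ equals its state for one applied move. Then no other applied move contains $e$, so the other terms of $e$ are nonnegative.

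Call the remaining edges *disputed*. For a disputed edge, the joint term exceeds the sum by at most $2y(e)$, plus 2 if $e\in J_\theta$ is missed by $C'$.

Every edge $e=ab$ missed by $C'$ is $(8\Lambda+4L)$-weak. To see this, let $C_a=C$ if $a\notin C$, and otherwise let $C_a$ be a set $C_M$ not containing $a$. In the second case $w(a)\le2\Lambda$, so by optimality $C_a$ misses at most $\Lambda+L$ edges of $J$ at $a$. Define $C_b$ likewise. The set $(C\cup C_a\cup C_b)\setminus\{a,b\}$ has value at most $\omega+4\Lambda+4(\Lambda+L)$ for $J-e$.

Let $Q=\{v:n_v>\theta^{-1/4}\}$. We bound $\omega_s(J_\theta)$ by the value of $C'\cup(D\cap Q)$. The added nodes and the disputed edges meeting $D\cap Q$ together contribute an excess of at most $3w(D\cap Q)$.

Any other disputed edge needs two applied moves among those that contain it or whose set $D_M$ contains one of its ends outside $Q$. There are at most $3\theta^{-1/4}$ such moves, so this has probability at most $9\theta^{3/2}$. By Claims 1 and 3, there is a constant $K_2$ such that

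$$\mathbb E\,h_{F_\theta}(\lambda)-h_F(\lambda)\le\theta\Big(\sum_M\partial_Mh(\lambda)+\frac{\varepsilon k}2\Big)+K_2\theta^{3/2}k+6\,\mathbb E\sum_{v\in Q}\xi(v)\min\{1,\theta n_v\}.$$

By (6), the nodes with $n_v>\theta^{-2}$ contribute at most $6K_1\theta^2k$ to the last term.

Consider $\theta_1,\dots,\theta_q$ with $\theta_{j+1}=\theta_j^8$. The intervals $(\theta_j^{-1/4},\theta_j^{-2}]$ are disjoint. By (6), for some $j$ the nodes with $n_v$ in the $j$th interval contribute at most $6K_1\theta_jk/q$. Take $\theta=\theta_j$, with $q$ a large constant and $\theta_1$ a small one. The lemma holds with $\theta_0=\theta_q$. □

## 5. Reduction operations

In this section we use two operations, contraction and pruning, to construct a polynomial family of pairs. Once a cheap random subgraph has been bought, this family controls all the pairs that we need.

### 5.1. Contraction

We say that $X\subseteq V$ *splits* $(A,B)$ if $A\subseteq X$ and $B\cap X=\emptyset$.

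**Lemma 9.** *There is a constant $a$ such that, for every $\Gamma\ge1$, a random set $X$ can be generated in polynomial time with the following property. Each pair $S$ with $|Z(S)|\le(1-\varepsilon)k$ and $x(S)\le\Gamma k$ is split by $X$ with probability at least $n^{-a\Gamma}$.*

**Proof.** We maintain a partition of $V$ in which every part has a root, starting from the singletons. For a part $P$, there is a nonnegative vector on $\delta(P)$, bounded by $x$, with total value $\min\{k,|V\setminus P|\}$ and load at most 1 at every node other than the root. This follows from (1) and the max-flow min-cut theorem. Let $p(P,v)$ be its load at $v\notin P$.

A round consists of the following independent random choices and a merging step.

1. Mark each node with probability $1/k$.
2. Each part $P$ selects each marked node $v\notin P$ with probability $p(P,v)$.
3. Each part is active with probability $1/2$.
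4. An active part that selected a node of an inactive part joins one such part, whose root is kept.

Let $b$ be a large constant. We stop when there are fewer than $b\Gamma$ parts, or after $\lceil b\ln n\rceil$ rounds. Each part is then put in $X$ with probability $1/2$.

Fix $S=(A,B)$ and put $Z=Z(S)$. Call the partition *good* if every part is a singleton of $Z$, or has its root in one side of $S$ and avoids the other side. Call $(P,v)$ *wrong* if $v$ and the root of $P$ lie in opposite sides. Call it *right* if it is not wrong and $v\notin Z$.

Consider a good partition with $q\ge b\Gamma$ parts. The sum of $p(P,v)$ over wrong choices is at most $|Z|+2x(S)\le3\Gamma k$. Hence at most $12\Gamma/\varepsilon$ parts have wrong mass above $\varepsilon k/4$. At most $4/\varepsilon$ parts have $|V\setminus P|<(1-\varepsilon/4)k$. So at least $q/2$ parts have right mass at least $\varepsilon k/2$.

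Condition on no node of $Z$ being marked, which has probability at least $1/4$. Each of these $q/2$ parts is then active and selects a right node of an inactive part with probability at least $\pi=(1-e^{-\varepsilon/2})/4$. So at least $\pi q/4$ parts do so with probability at least $\pi/4$. By Markov's inequality, there are more than $W=24\Gamma/\pi$ wrong selections with probability at most $\pi/8$.

Take an outcome with at least $\pi q/4$ such parts and at most $W$ wrong selections. Make all parts with a wrong selection inactive. This map preserves the probability of an outcome and is at most $2^W$-to-one. Hence, with probability at least $2^{-W}\pi/32$, the partition stays good and loses at least $\pi q/4-W\ge\pi q/8$ parts.

If every round succeeds, we end with a good partition into fewer than $b\Gamma$ parts. Then $X$ splits $S$ with probability at least $2^{-b\Gamma}$. Multiplying the probabilities proves the lemma. □

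We may take $a$ integral. For an integer $\Gamma$, run the procedure $n^{a\Gamma+2}$ times. With probability at least $1-3^ne^{-n^2}$, the resulting family $\mathcal X_\Gamma$ splits all the pairs of Lemma 9.

Let $H$ contain each edge $e$ independently with probability $\varepsilon x(e)$, and put $\Gamma_0=\lceil20/\varepsilon\rceil$.

**Lemma 10.** *With probability at least $9/10$, every pair $S$ with $|Z(S)|\le(1-\varepsilon)k$ and $H[S]=\emptyset$ satisfies $x(S)\le\Gamma_0k$.*

**Proof.** Fix successful families $\mathcal X_\Gamma$, independently of $H$. Suppose that such a pair has $\Gamma k<x(S)\le(\Gamma+1)k$ for an integer $\Gamma\ge\Gamma_0$. Let $X\in\mathcal X_{\Gamma+1}$ split it. Then $Z(S)$ covers $H\cap\delta(X)$.

Given a string of $k$ bits, scan $\delta(X)$ in a fixed order, starting with $W=\emptyset$. Skip an edge if it meets $W$, and examine it otherwise. If an examined edge is in $H$, add to $W$ the end indicated by the next bit. Stop if all the bits have been used. For some string, $W$ stays inside $Z(S)$, and all edges of $E[S]$ are examined.

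For a fixed $X$ and a fixed string, $2^{-|W|}\exp\big(\tfrac\varepsilon2\,x(\text{examined edges})\big)$ is a supermartingale. So the examined edges have value above $\Gamma k$ with probability at most $2^ke^{-\varepsilon\Gamma k/2}$. The failure probability is at most

$$\sum_{\Gamma\ge\Gamma_0}n^{a(\Gamma+1)+2}\,4^k\,e^{-\varepsilon\Gamma k/2},$$

which is below $1/10$ when $K_\varepsilon$ is large. □

From now on we assume that $H$ and $\mathcal X_{\Gamma_0}$ have the stated properties.

### 5.2. Pruning

Let $0<\gamma\le\varepsilon/100$ be a constant. The *cross degrees* of two node sets $A,B$ are the numbers $x(v,B)$ for $v\in A$ and $x(v,A)$ for $v\in B$.

**Lemma 11.** *Given node sets $A_0,B_0$, possibly intersecting, one can compute in polynomial time a list of couples $(A',B')$ with $A'\subseteq A_0$ and $B'\subseteq B_0$ that has the following property.*

*Let $A\subseteq A_0$ and $B\subseteq B_0$ have cross degrees at most $\gamma^3k$, and suppose $|A_0\setminus A|+|B_0\setminus B|\le2k$. Then some member of the list has cross degrees below $10\gamma k$ and satisfies $|A\setminus A'|+|B\setminus B'|\le\gamma k$.*

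**Proof.** Start with $(A',B')=(A_0,B_0)$. While some $v\in A\cap A'$ has $x(v,B')\ge10\gamma k$, delete from $B'$ all nodes $u$ with $x(vu)\ge\gamma$. Proceed symmetrically for $v\in B\cap B'$.

A step of the first kind deletes at most $\gamma^2k$ nodes of $B$. We have $x(v,B'\setminus B)\ge9\gamma k$, and the edges of value below $\gamma$ account for at most $2\gamma k$ of this. So the step deletes at least $7\gamma k$ nodes outside $B$. There are thus at most $1/\gamma$ steps, and they lose at most $\gamma k$ nodes of $A$ and $B$.

Finally, delete from each side the nodes of cross degree at least $10\gamma k$. This loses nothing further. The result is determined by the sequence of chosen nodes and their sides, and we list the results of all sequences of length at most $1/\gamma$. □

**Lemma 12.** *One can compute in polynomial time a family $\mathcal C(\gamma)$ of proper pairs, each with $x(S)\le21\gamma k^2$, that has the following property. Let $F\supseteq H$ and $\kappa\le(1-4\varepsilon)k$. If $g_F\ge\kappa$ on $\mathcal C(\gamma)$, then $g_F(S)\ge\kappa-6\gamma k$ for every proper pair $S$ with $x(S)\le\gamma^4k^2$.*

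**Proof.** For each $X\in\mathcal X_{\Gamma_0}$, apply Lemma 11 to $(X,V\setminus X)$. For each result $(A',B')$, apply it again to $(V\setminus B',V\setminus A')$. Keep the final results that are proper pairs with $x(S)\le21\gamma k^2$.

Let $S=(A,B)$ be as in the statement. If $\rho_H(S)>(1-3\varepsilon)k$, then $g_F(S)\ge\kappa$ by Lemma 2(3). So assume $\rho_H(S)\le(1-3\varepsilon)k$. By properness, $|A|,|B|\ge\varepsilon k$.

Delete from $S$ the nodes of cross degree above $\gamma^3k$, of which there are at most $2\gamma k$. Call the result $S_1=(A_1,B_1)$. Delete further a minimum node cover of $H[S]$ to obtain $S_2=(A_2,B_2)$. Then $|Z(S_2)|\le(1-2\varepsilon)k$. By Lemma 10, some $X\in\mathcal X_{\Gamma_0}$ splits $S_2$.

Let $(A',B')$ be the couple given by the first pruning for $S_2$. Every $v\in A_1$ satisfies

$$x(v,A')\ge k-|Z(S_2)|-\gamma^3k-\gamma k\ge10\gamma k,$$

so $v\notin B'$. Thus $A_1\subseteq V\setminus B'$, and symmetrically $B_1\subseteq V\setminus A'$. The total excess in these two inclusions is $|Z(S_1)|+|V\setminus(A'\cup B')|\le2k$. So the second pruning gives a couple $(A^\circ,B^\circ)$ for $S_1$, and

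$$|A\setminus A^\circ|+|B\setminus B^\circ|\le3\gamma k.$$

At most $(1-\varepsilon)k$ nodes lie outside $A^\circ\cup B^\circ$. A node of $A^\circ\cap B^\circ$ would thus have load below $k$, so the two sets are disjoint. They are nonempty and have cross degrees below $10\gamma k$, so they form a proper pair $S^\circ$. Moreover $x(S^\circ)\le x(S)+2k\cdot10\gamma k\le21\gamma k^2$. Hence $S^\circ\in\mathcal C(\gamma)$, and Lemma 2(2) finishes the proof. □

## 6. Local search algorithm

### 6.1. Existence of improving moves

Put $\beta=\varepsilon\theta_0$, $\gamma_0=\beta/100$ and $\gamma_{i+1}=\gamma_i^6$. We call $\mathcal C_i=\mathcal C(\gamma_i)$ the *family of level $i$*. Several levels are needed because the pairs obtained by uncrossing one level are controlled only by the previous level.

**Lemma 13.** *Let $F\supseteq H$ and $0\le\kappa\le(1-4\varepsilon)k$, and suppose that $g_F\ge\kappa-\beta k$ on $\mathcal C_i$. Let $\lambda$ be a distribution on pairs of levels above $i$ with $g_F(\lambda)\le\kappa$. Then $F\triangle F^*$ has a partition $\mathcal M$ into moves of size at most $L$ such that*

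$$\sum_{M\in\mathcal M}\partial_Mg(\lambda)+\varepsilon\sum_{e\in F^*\setminus F}\partial_eg(\lambda)\ge k-\kappa-O(\varepsilon)k.$$

**Proof.** By Lemma 2(4), the first sum is at least $-k$ for any partition. So we may assume that the second sum is at most $3k/\varepsilon$.

Let $\lambda'$ be given by Lemma 3. Since $x(\lambda)\le21\gamma_i^6k^2$, we have

$$f_{F'}(\lambda')\le f_{F'}(\lambda)+\beta k\qquad\text{for all }F'\subseteq E,\ f\in\{h,h'\}.\tag{7}$$

By Markov's inequality, $x(S)\le\gamma_i^4k^2$ holds under $\lambda'$ with probability at least $1-\beta$. Lemma 12 then gives $g_F(\lambda')\ge\kappa-3\beta k\ge g_F(\lambda)-3\beta k$. Using (7) for $h'$, we obtain

$$h_F(\lambda')\ge h_F(\lambda)-4\beta k.\tag{8}$$

Take the moves of Lemma 7 for $\lambda'$, and the value $\theta$ of Lemma 8 for these moves and $\lambda$. By (7) and (8),

$$\begin{aligned}h_F(\lambda)+\theta\Big(\sum_M\partial_Mh(\lambda)+\varepsilon k\Big)&\ge\m\\[-1.6em]\end{aligned}$$

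$$\mathbb E\,h_{F_\theta}(\lambda)\ \ge\ \mathbb E\,h_{F_\theta}(\lambda')-\beta k\ \ge\ (1-\theta)h_F(\lambda)+\theta(1-O(\varepsilon))k-5\beta k.$$

As $\beta\le\varepsilon\theta$, it follows that $\sum_M\partial_Mh(\lambda)\ge k-\kappa-O(\varepsilon)k$.

Add the edges of $F^*\setminus(F\cup F^+)$ as singleton moves, which cannot decrease the sum. Finally, $\varepsilon\sum_M\partial_Mh'(\lambda)\ge-O(\varepsilon)k$ by Lemma 2. □

### 6.2. General framework

The edges with $x(e)\ge n^{-2}$ form a $k$-node-connected subgraph, so $cx\le\mathrm{OPT}\le n^2cx$. If $cx=0$, we return this subgraph. Otherwise, by trying a logarithmic number of scalings of $c$, we may assume

$$k/(1+\varepsilon)\le\mathrm{OPT}\le k.$$

Let $E'$ be the set of edges outside $H$ of cost at most $1/\varepsilon$.

Put $t_i=i/\lceil6/\beta\rceil$. Let $I$ be the largest integer with $\varepsilon t_I\le1-c_0\varepsilon$, where $c_0$ is a large absolute number. The algorithm follows a list of functions $f(F)$, each with a *target* $\tau_f(t)$ that depends on a time $t\in[0,t_I]$.

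| Function $f(F)$ | Target $\tau_f(t)$ |
|---|---|
| $g_F(S)$, for $S\in\mathcal C_i$ and $0\le i\le I$ | $\varepsilon kt$ for $t\le t_i$, then $\varepsilon kt_i-2k(t-t_i)$ |
| degree of $v$ in $F$, for $v\in V$ | $\varepsilon kt$ |
| $-c(F\setminus H)$ | $-(1-4\varepsilon)k$ |

The number $N$ of functions is polynomial in $n$. With $\eta=\varepsilon^3/L$, define

$$\Phi(F,t)=\sum_f\exp\big(\eta(\tau_f(t)-f(F))\big).$$

Let $T=n^2\lceil6/\beta\rceil$.

**Algorithm 1.**

1. Solve (1), draw $H$ and $\mathcal X_{\Gamma_0}$, and compute $\mathcal C_0,\dots,\mathcal C_I$.
2. Set $F=H$ and $t=0$.
3. While $t<t_I$, increase $t$ by $1/T$, and apply a move $M\subseteq E'$ with $|M|\le L$ that minimizes $\Phi(F\triangle M,t)$ up to an additive error 1. The empty move is allowed.
4. Return $F$.

The values $g_F(S)$ can be estimated to any inverse polynomial accuracy, with exponentially small failure probability, by sampling $s$ and $\xi$ and computing maximum flows. We show below that $\Phi$ stays polynomially bounded, so this accuracy suffices for Step 3. The algorithm therefore runs in polynomial time.

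### 6.3. Proof of Theorem 1

An optimal solution has at most $\varepsilon k$ edges of cost above $1/\varepsilon$. Delete them and add $H$, and call the result $F^*$. By Lemma 1, $F^*$ satisfies (3). Its degrees are at least $(1-\varepsilon)k$, and $c(F^*\setminus H)\le k$.

We show that each iteration increases $\Phi$ by at most $3N$. Initially $\Phi\le N$. By induction, $\Phi\le(3Tt_I+1)N$ at the start of an iteration. Since $k\ge K_\varepsilon\log n$, this implies

$$f(F)\ge\tau_f(t)-\beta k/2\qquad\text{for all }f.\tag{9}$$

Let $t_i\le t<t_{i+1}$ and $\kappa=\varepsilon kt$. The target of level $i$ is at least $\kappa-\beta k/2$. So $g_F\ge\kappa-\beta k$ on $\mathcal C_i$.

Call $f$ *late* if $f(F)<\tau_f(t)$. Let $\lambda$ be the distribution on the late pairs of levels above $i$ that is proportional to their terms in $\Phi$. Take $\mathcal M$ from Lemma 13. If there is no such pair, partition $F\triangle F^*$ into singletons.

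Consider the following random move:

- each $M\in\mathcal M$ is applied with probability $(1-6\varepsilon)/T$;
- each edge of $F^*\setminus F$ is added with probability $\varepsilon/T$;
- each edge of $F\setminus H$ is deleted with probability $6\varepsilon/T$.

These alternatives are mutually exclusive, and with the remaining probability nothing is done. All these moves lie in $E'$. Let $\Delta f$ be $T$ times the expected change of $f$. There are four kinds of late functions.

1. For pairs of levels above $i$, the $\lambda$-mean of $\Delta f$ is at least $k-\kappa-O(\varepsilon)k\ge2\varepsilon k$. This follows from Lemmas 13 and 2(4) and the choice of $c_0$.
2. For a degree, $\Delta f\ge(1-6\varepsilon)(1-\varepsilon)k-\kappa\ge2\varepsilon k$.
3. For a pair of level at most $i$, $\Delta f\ge-k$, by Lemma 2(4).
4. For the cost, $\Delta f\ge c(F\setminus H)-(1-5\varepsilon)k\ge\varepsilon k$.

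The slopes $\tau'$ of the corresponding targets are $\varepsilon k$, $\varepsilon k$, $-2k$ and $0$.

A move changes any $f$ by at most $L/\varepsilon=\varepsilon^2/\eta$. For a late function, the negative part of the change has mean at most $k/T$. From $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\mathbb E\,e^{-\eta\,\partial_Mf}\le1-\frac\eta T\big((1-\varepsilon^2)\Delta f-2\varepsilon^2k\big).$$

In each of the four cases, the right-hand side, weighted by the terms of $\Phi$, has mean at most $1-\eta\tau'/T$. Advancing the time multiplies the terms by $e^{\eta\tau'/T}$. So the sum of the late terms does not increase in expectation. Every other term is at most 2 after the iteration. Hence the move chosen by the algorithm increases $\Phi$ by at most $2N+1\le3N$.

Thus (9) also holds at the end, where $\kappa=\varepsilon kt_I=(1-O(\varepsilon))k$.

Suppose that $S=(A,B)$ has nonempty sides, $F[S]=\emptyset$ and $|Z(S)|\le\kappa-4\varepsilon k$. All degrees in $F$ are at least $\kappa-\beta k$, so $|A|,|B|\ge\varepsilon k$. By Lemma 10, $x(S)\le\Gamma_0k\le\gamma_I^4k^2$. Each side then has a node of cross degree at most $\Gamma_0/\varepsilon\le2\varepsilon k$, so $S$ is proper. Lemma 12 gives

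$$(1+\varepsilon)m|Z(S)|=g_F(S)\ge\kappa-2\beta k.$$

Since $(1+\varepsilon)m\le1+2\varepsilon$ and $\beta<\varepsilon$, this contradicts the bound on $|Z(S)|$. So $(V,F)$ has node connectivity at least $(1-O(\varepsilon))k$.

With probability at least $1/2$ we have $c(H)\le2\varepsilon k$. In that case (9) gives

$$c(F)\le(1-4\varepsilon)k+\beta k+2\varepsilon k\le(1-\varepsilon)k\le\mathrm{OPT}.$$

With the correct scaling, a run therefore succeeds with probability at least $1/3$. We perform $O(\log n)$ runs for each scaling and return the cheapest output that has the required connectivity. □

## 7. A lower bound on the loss

**Proof of Theorem 2.** Take an instance of 3-SAT with $p$ variables and $q$ clauses. We may assume that every literal occurs and that no clause contains a variable twice. Let $d\ge p+q$ and $k=8qd^2$.

For each $(i,j)\in\{1,\dots,d\}^2$ we build a *copy* as follows. It has a node $y_C$ for each clause $C$ and a *source* $s_u$ for each variable $u$. For each literal of $u$, occurring in clauses $C_1,\dots,C_r$, it has *blocks* $P_1,\dots,P_{r-1}$ of $d$ nodes each and a *chain* of $r$ links of cost $1/r$. The $t$th link joins $y_{C_t}$ to $s_u$ if $t=1$, and to a node of $P_{t-1}$ otherwise.

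The nodes are divided into *groups*. The group $X_{u,i}$ consists of the sources and blocks of $u$ in all copies $(i,\cdot)$. The group $Y_{C,j}$ consists of the nodes $y_C$ in all copies $(\cdot,j)$. The following edges have cost zero, and we assume that every solution contains them.

- Each group is a clique.
- Each block $P_t$ of copy $(i,j)$ is completely joined to $Y_{C_t,j}$.
- Each group $U$ is completely joined to its own set $R_U$ of new nodes, and $R=\bigcup_UR_U$ is a clique.

We take $|R_U|=k-|U|$ for an $X$-group. For a $Y$-group we also subtract the number of nodes in the blocks joined to it. Then $|R_U|\ge k/2$ for all groups, and $n\le k^2$.

Suppose that removing fewer than $k$ nodes disconnects a solution. Some component $W$ avoids the clique $R$. It lies within a single group, since otherwise it has at least $k$ neighbours in $R$. Through edges of cost zero, a nonempty subset $W$ of a group has

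$$k-|W|\quad\text{(in a $Y$-group)},\qquad k-|W|+d\cdot|\{\text{blocks met by }W\}|\quad\text{(in an $X$-group)}\tag{10}$$

neighbours outside $W$.

In a given copy, call a clause *served* if a link at its node is bought. Call a variable *served* if one of its two chains is entirely bought.

Suppose that everything is served in every copy. For $W$ in a $Y$-group, the links give $|W|$ further neighbours. For $W$ in an $X$-group, follow a bought chain from each source in $W$ to the first index $t$ such that $t=r$ or $P_t\not\subseteq W$. Either $W$ contains a nonempty proper part of $P_t$, or the $t$th link gives a further neighbour. In both cases the source is compensated in (10). So the solution is $k$-node-connected. In particular the instance is feasible, and $\mathrm{OPT}\le b:=pd^2$ if the formula is satisfiable.

Now suppose that the formula is unsatisfiable. A copy in which everything is served costs at least $p+1/q$. So in a solution of cost at most $b$, at least $d^2/(pq+1)$ copies have an unserved clause or variable. Some group therefore has at least

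$$\ell=\frac d{(pq+1)(p+q)}$$

unserved clause nodes or sources.

Let $W$ consist of these nodes. In an $X$-group, add each block $P_t$ of their chains for which the first $t$ links are bought. No bought link gives $W$ a further neighbour. By (10), the connectivity is at most $k-\ell$. If $d$ is a sufficiently large fixed power of $p+q$, then $\ell>k^\alpha$. □

## 8. Conclusion

We have shown that, for $k\ge K_\varepsilon\log n$, giving up an $\varepsilon$ fraction of the connectivity allows the optimal cost of the kNCSP to be reached in randomized polynomial time. Unless P = NP, no polynomial time algorithm reduces the loss to $k^\alpha$ with $\alpha<1/2$.

Two questions remain open. The first is whether Theorem 1 holds for all $k$ above a constant depending only on $\varepsilon$. The logarithm enters our proof only through the union bound of Lemma 10 and through (9). The second is the true order of the loss, which our results place between $k^{1/2-o(1)}$ and $\varepsilon k$.

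## References

Aizenman, M., & Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics, 130*, 489–528.

Arora, S., Frieze, A., & Kaplan, H. (2002). A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming, 92*, 1–36.

Belgi, A., & Nutov, Z. (2026). Constant-factor approximations for minimum-cost k-connected spanning subgraphs. arXiv:2612.09940.

Bendali, F., Diarrassouba, I., Didi Biha, M., Mahjoub, A. R., & Mailfert, J. (2010). A Branch-and-Cut algorithm for the k-edge-connected subgraph problem. *Networks, 55*, 13–32.

Censor-Hillel, K., Ghaffari, M., Giakkoupis, G., Haeupler, B., & Kuhn, F. (2017). Tight bounds on vertex connectivity under sampling. *ACM Transactions on Algorithms, 13*(2).

Chekuri, C., Vondrák, J., & Zenklusen, R. (2011). Multi-budgeted matchings and matroid intersection via dependent rounding. In *Proceedings of SODA*.

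Cheriyan, J., & Thurimella, R. (2000). Approximating minimum-size k-connected spanning subgraphs via matching. *SIAM Journal on Computing, 30*, 528–560.

Cheriyan, J., & Végh, L. A. (2014). Approximating minimum-cost k-node connected subgraphs via independence-free graphs. *SIAM Journal on Computing, 43*, 1342–1362.

Chuzhoy, J., & Khanna, S. (2012). An O(k³ log n)-approximation algorithm for vertex-connectivity survivable network design. *Theory of Computing, 8*, 401–413.

Frank, A., & Jordán, T. (1995). Minimal edge-coverings of pairs of sets. *Journal of Combinatorial Theory, Series B, 65*, 73–110.

Grötschel, M., & Monma, C. L. (1990). Integer polyhedra arising from certain network design problems with connectivity constraints. *SIAM Journal on Discrete Mathematics, 3*, 502–523.

Hershkowitz, D. E., Klein, N., & Zenklusen, R. (2024). Ghost value augmentation for k-edge-connectivity. In *Proceedings of STOC*. arXiv:2311.09941.

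Karger, D. R., & Stein, C. (1996). A new approach to the minimum cut problem. *Journal of the ACM, 43*, 601–640.

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics, 41*, 167–172.

Kortsarz, G., Krauthgamer, R., & Lee, J. R. (2004). Hardness of approximation for vertex-connectivity network design problems. *SIAM Journal on Computing, 33*, 704–720.

Kumar, N., & Swamy, C. (2025). Almost tight additive guarantees for k-edge-connectivity. arXiv:2506.20906.

Mader, W. (1972). Ecken vom Grad n in minimalen n-fach zusammenhängenden Graphen. *Archiv der Mathematik, 23*, 219–224.

Mahjoub, M., Diarrassouba, I., Mahjoub, A. R., & Taktak, R. (2017). The survivable k-node-connected network design problem: Valid inequalities and Branch-and-Cut. *Computers & Industrial Engineering, 112*, 690–705.

Nutov, Z. (2022). A 4+ε approximation for k-connected subgraphs. *Journal of Computer and System Sciences, 123*, 64–75.

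*Preserving node connectivity: Edge sampling, orientations and a question of Lovász* (2026). arXiv:2612.34646.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research, 26*, 305–321.

Young, N. E. (1995). Randomized rounding without solving the linear program. In *Proceedings of SODA*.
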